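\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\DM}{\mathrm{DM}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Rare independent exceedances:\\a one-sided finite-sample guarantee\\
for the Diebold--Mariano test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When one tail forecast is more conservative than another and exceedances
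are scarce, the Diebold--Mariano test errs far too often in favour of the
less conservative forecast. We ask whether its verdicts in the opposite
direction can be trusted. Let the score differences be independent, with
nonpositive means and a known lower bound, and let the statistic use the
sample variance. We prove that, at every sample size $T$, the probability
that the statistic reaches $z>1$ while the effective number of exceedances
is at most $T(z^2-1)/(2z^2+1)$ does not exceed the standard normal tail at
$z$. The effective number is computed from the sample, and neither an upper
bound nor a finite variance is needed. The fraction, about $0.327$ for
$z=1.96$, cannot be raised, and independence cannot be weakened to a
martingale hypothesis. The result covers value-at-risk and expected
shortfall forecasts that share a volatility process, with independent
innovations and any loss tail. For independent rounds with unequal means
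and exceedance probabilities at most a known $\pi$, a normal quantile
$z\ge1$ also gives a finite-sample lower confidence bound for the average
expected score difference, after a correction by a factor of about
$1+\pi/2$. The proofs bound Gaffke's $p$-value, whose validity is due to
Vlassis and Thomas, by a beta tail, and the beta tail by the normal tail.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Two forecasts of a tail are often ordered: one prediction interval contains
the other, or one risk model reports both a larger value-at-risk (VaR) and
a larger expected shortfall (ES). The less conservative forecaster then
gains a little on every ordinary day and loses a lot on the few days with
an exceedance. The two are nevertheless usually compared by the test of
Diebold and Mariano \cite{dm}, which refers the studentized mean score
difference to a normal law.

Coelho \cite{coelho} showed that this goes wrong when exceedances are
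scarce: a sample with no exceedance makes the less conservative forecaster
look significantly better, whatever the truth. In his simulations, a test
with nominal error 2.5\% on each side favours the narrower of two equally
good intervals in up to 18.6\% of samples. The same table has a second
feature, for which no theorem is given. Over thirty designs, some with
heavy tails and as few as four expected exceedances, the test favours the
wider interval in at most 2.8\% of samples, which is within simulation
error of the nominal rate \cite[Table~1]{coelho}. A normal approximation
based on four exceedances cannot explain this. Is there an inequality
behind it?

For independent rounds there is. Write $\Phi$ for the standard normal
distribution function and
\begin{equation}
 p_*(z)=\frac{z^2-1}{2z^2+1},\qquad z>0 .
 \label{eq:pstar}
\end{equation}
The paper has three results.
\begin{enumerate}
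\item \emph{A guarantee at every sample size} (Sections~\ref{sec:valid}
and~\ref{sec:es}). Let the score differences be independent, with a known
lower bound and nonpositive means, and studentize by the sample variance.
The probability that the statistic is at least $z$ while the effective
share of exceedances is at most $p_*(z)$ is at most $\Phi(-z)$. The score
differences may be unbounded above, as they are for ES.
\item \emph{The limits of the guarantee} (Section~\ref{sec:sharp}). The
statement is false for every larger threshold, already for binary data. If
the forecasts may react to past scores, the same probability can be
arbitrarily close to one.
\item \emph{Average predictive ability} (Section~\ref{sec:average}). For
independent rounds with exceedance probabilities at most $\pi$, and with
means of either sign, every $z\ge1$ gives a lower confidence bound for the
average mean with error at most $\Phi(-z)$. The only correction is a factor
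$-\log(1-\pi)/\pi$.
\end{enumerate}
The first result is also a statement about Student's statistic for
nonnegative data (Corollary~\ref{cor:student}). The longer proofs are
collected in the Appendix.

\paragraph{Related work.}
The bias of the test towards less conservative tail forecasts was found by
simulation in \cite{bauer} and explained in \cite{coelho}; its behaviour
under infinite variance is the subject of \cite{fmp}. That positive skewness
thins the upper tail of Student's statistic is classical as an
approximation, through the Edgeworth expansion \cite{hall}. That expansion,
like the moderate deviation theorems of \cite{jsw}, needs moments and is
uninformative when only a few observations differ from the rest.
Finite-sample bounds for self-normalized sums are known under symmetry
\cite{efron,pinelis} and under one-sided conditions \cite{bt}, but they
give a multiple of the normal tail or an exponential bound.

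Gaffke \cite{gaffke} proposed a test for the means of nonnegative variables
and conjectured that it is valid in finite samples; see also \cite{lmt}.
Vlassis and Thomas \cite{vt} proved the conjecture, and all our guarantees
rest on their theorem. Finite-sample procedures with Gaussian efficiency in
the limit are studied in \cite{ming,rmt}. Our concern is different: we
prove a nonasymptotic inequality between Gaffke's $p$-value and the normal
one, and so obtain a guarantee for the test that is already in use.

Several ingredients have antecedents. The effective count is that of Kish
\cite{kish}. Gamma and beta confidence limits with matched moments were
proposed as approximations in \cite{ff,kg}. For binary data the threshold
\eqref{eq:pstar} can be anticipated from the asymptotic expansion of the
Clopper--Pearson limit in \cite{thulin}. Comparing weighted sums of gamma
variables along a path of weights is the method of \cite{sb,rks}, and
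Hallman \cite{hallman} saw that at fixed variance such a comparison depends
on where a density has its inflection points. Lemma~\ref{lem:inflection}
supplies the bound on an inflection point that our path requires; it uses
the bell-shape theorem of Kwa\'snicki \cite{kwasnicki}.

\section{Score differences of ordered forecasts}
\label{sec:setup}

In round $t=1,\ldots,T$, forecasters $A$ and $B$ predict an outcome $y_t$
from information $\G_t$. Let $d_t$ be the score of $A$ minus the score of
$B$, so that positive values favour $B$. Throughout, $A$ is the less
conservative forecaster, in one of the following senses.
\begin{enumerate}
\item Under the interval score, the interval of $A$ lies inside that of $B$.
\item Under the quantile score at a lower-tail level $\tau$, the quantiles
satisfy $q_{A,t}\ge q_{B,t}$.
\item Under the FZ0 score \cite{pzc} for (VaR, ES) forecasts $(v,e)$ of a
return, with $e\le v<0$, both $v_{A,t}\ge v_{B,t}$ and $e_{A,t}\ge e_{B,t}$.
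\end{enumerate}
An \emph{exceedance} is a round whose outcome lies beyond the interval,
quantile or VaR of $A$. In all three cases \cite[Sections~2 and~6]{coelho},
\begin{equation}
 d_t=c_t+D_t,\qquad c_t\le0\le D_t,
 \label{eq:structure}
\end{equation}
where $c_t$ is determined by the forecasts and $D_t$ can be positive only
at an exceedance. The main theorem uses only the following.

\begin{condition}[Independent rounds and a known lower bound]
\label{cond:main}
The variables $d_1,\ldots,d_T$ are independent, and $d_t\ge-m$ for all $t$,
where $m>0$ is a known constant.
\end{condition}

The condition holds for fixed forecasts of independent outcomes. It also
allows dependent outcomes of the form $y_t=\sigma_t\varepsilon_t$, with
independent $\varepsilon_t$ and any $\G_t$-measurable $\sigma_t>0$, when
both forecasts are fixed multiples of $\sigma_t$. The FZ0 difference is
then a function of $\varepsilon_t$ alone, and so are the other two score
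differences after division by $\sigma_t$. If the scales are independent of
the innovations, one can instead condition on them, keep the raw
differences and take $m=\max_t|c_t|$.

\paragraph{The statistic and the effective count.}
Let $\bar d$ be the mean of the $d_t$, let
$\hat s^2=T^{-1}\sum_t(d_t-\bar d)^2$, and let $\DM=\sqrt T\,\bar d/\hat s$.
If $\hat s=0$, take $\DM$ to be $-\infty$, $0$ or $\infty$ according to the
sign of $\bar d$. With $x_t=d_t+m\ge0$, the \emph{effective number} and the
\emph{effective share} of exceedances are
\begin{equation}
 N=\frac{(\sum_tx_t)^2}{\sum_tx_t^2},\qquad
 \hat p=\frac NT=\frac{(\bar d+m)^2}{(\bar d+m)^2+\hat s^2},
 \label{eq:N}
\end{equation}
both being zero if every $x_t$ is. By the Cauchy--Schwarz inequality, $N$
is at most the number of positive $x_t$. When $c_t=-m$ for all $t$, it is
therefore at most the number of exceedances. When $c_t$ varies it can be
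larger, and it has to be computed from \eqref{eq:N}.

\paragraph{A binary example.}
Take quantile forecasts $q_A=q_B+1$ at level $\tau<1/2$ and i.i.d.\
outcomes that equal $q_B$ with probability $\tau$ and otherwise exceed
$q_A$, as in the lower bound of \cite{coelho}. Then $d_t=\xi_t-\tau$ with
$\xi_t$ Bernoulli($\tau$). The forecasters are equally good, $m=\tau$, and
$N=\sum_t\xi_t$.

\section{A finite-sample guarantee for normal critical values}
\label{sec:valid}

The function $p_*$ is increasing and is positive exactly when $z>1$. We set
$p_*(\infty)=1/2$.

\begin{theorem}[Validity]
\label{thm:valid}
Assume Condition~\ref{cond:main} and $\E d_t\le0$ for all $t$. Then, for
every $T\ge1$ and $z>1$,
\[
 \Pr\bigl\{\DM\ge z,\ \hat p\le p_*(z)\bigr\}
 \le\Pr\bigl\{\DM\ge z,\ \hat p\le p_*(\DM)\bigr\}\le\Phi(-z).
\]
\end{theorem}

The side condition asks for \emph{few} exceedances, and no minimum number
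is required. Table~\ref{tab:threshold} gives the thresholds at the usual
levels. The bound for the first event persists under any change that makes
rejection harder, such as the divisor $T-1$, Student critical values, or
the larger of $\hat s^2$ and a Newey--West estimate. It does not cover a
Newey--West estimate used alone, which can be smaller than $\hat s^2$.

\begin{table}[t]
\centering\small
\caption{Two equivalent forms of the condition $\hat p\le p_*(z)$, rounded
in the safe direction.}
\label{tab:threshold}
\begin{tabular}{lccccc}
\toprule
one-sided level $\Phi(-z)$ & 10\% & 5\% & 2.5\% & 1\% & 0.5\%\\
\midrule
$\hat p$ at most & 0.149 & 0.266 & 0.327 & 0.373 & 0.394\\
$\hat s/(\bar d+m)$ at least & 2.39 & 1.67 & 1.44 & 1.30 & 1.24\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Two deterministic inequalities}

For a fixed sample, Gaffke's $p$-value is
\begin{equation}
 K=\Pr\Bigl\{\sum_{t=1}^Tx_tE_t\le m\sum_{t=0}^TE_t\Bigr\},
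 \label{eq:K}
\end{equation}
where the probability is over independent unit exponential variables
$E_0,\ldots,E_T$. It is symmetric and nonincreasing in the $x_t$. The
theorem of Vlassis and Thomas \cite{vt}, restated in
\cite[Theorem~2.1]{ming}, says that if the $x_t$ are independent and
nonnegative with $\E x_t\le m$ for every $t$, then
\begin{equation}
 \Pr(K\le\gamma)\le\gamma\qquad\text{for all }\gamma\in(0,1).
 \label{eq:vt}
\end{equation}
We connect $K$ to the normal tail through
\[
 \beta(T,p,z)=\Pr\Bigl\{\mathrm{Beta}\bigl(Tp,\,T(1-p)+1\bigr)
 \le p-z\sqrt{p(1-p)/T}\Bigr\}.
\]
When $Tp$ is an integer, this is the exact binomial $p$-value of a binary
sample with $Tp$ ones and Student statistic $z$.

\begin{proposition}[From Gaffke's $p$-value to a beta tail]
\label{prop:beta}
Let $d_1,\ldots,d_T\ge-m$ be real numbers with $1<\DM<\infty$ and
$\hat p\le p_*(\DM)$. Then $K\le\beta(T,\hat p,\DM)$.
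\end{proposition}

\begin{proposition}[From the beta tail to the normal tail]
\label{prop:normal}
Let $0<p<1/2$ and $z>0$.
\begin{enumerate}
\item If $p\le p_*(z)$, then $\beta(T,p,z)\le\Phi(-z)$ for every $T>0$.
\item As $T\to\infty$, with $\varphi=\Phi'$,
\[
 \beta(T,p,z)=\Phi(-z)
 +\varphi(z)\,\frac{1+p-(1-2p)z^2}{3\sqrt{Tp(1-p)}}+o(T^{-1/2}).
\]
\end{enumerate}
\end{proposition}

Proposition~\ref{prop:beta} says that, at a given mean and variance,
exceedances of equal size are the weakest evidence, provided a fractional
number of them is allowed. Proposition~\ref{prop:normal} treats that case.
For binary data it says that the Wald lower limit is at most the
Clopper--Pearson lower limit whenever the observed proportion is at most
$p_*(z)$.

Theorem~\ref{thm:valid} follows at once. Its first inequality holds because
$p_*$ increases. On the second event $\DM$ is finite, since $\DM=\infty$
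forces $\hat p=1$, and $0<\hat p<1/2$. The two propositions give
\begin{equation}
 K\le\beta(T,\hat p,\DM)\le\Phi(-\DM)\le\Phi(-z),
 \label{eq:chain}
\end{equation}
and \eqref{eq:vt} bounds the probability of this by $\Phi(-z)$.

\subsection{The test without the side condition}

The number of positive $x_t$ is a sum of independent indicators, so
Chernoff's bound gives the following. Here $\KL(p\|\pi)$ is the divergence
between Bernoulli laws.

\begin{corollary}[Rare exceedances]
\label{cor:rare}
Assume Condition~\ref{cond:main}, let $z>1$, and suppose
$\Pr(d_t>-m)\le\pi$ for all $t$, where $0<\pi<p_*(z)$. Whatever the means,
$\Pr\{\hat p>p_*(z)\}\le e^{-T\KL(p_*(z)\|\pi)}$. If $\E d_t\le0$ for all
$t$, then
\[
 \Pr(\DM\ge z)\le\Phi(-z)+e^{-T\KL(p_*(z)\|\pi)} .
\]
\end{corollary}

For $T=250$, $z=1.96$ and $\pi=0.1$, the last term is below $10^{-20}$. It
decreases as exceedances become rarer, which is when the normal
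approximation deteriorates. The first assertion also bounds the power lost
by imposing the side condition. In this direction, and for independent
rounds at a fixed sample size, a finite-sample guarantee therefore costs
essentially no data. By comparison, the confidence sequence of
\cite{coelho}, which also allows dependence and continuous monitoring,
needed 1.9 to 3.3 times as many rounds as the Diebold--Mariano test in the
simulations reported there.

\subsection{Student's lower confidence limit}

Taking $d_t=X_t-\mu$ and $m=\mu$ in Theorem~\ref{thm:valid} gives a
statement that does not involve forecasts; the case $\mu=0$ is trivial.

\begin{corollary}[Nonnegative data]
\label{cor:student}
Let $X_1,\ldots,X_T$ be independent and nonnegative with common finite mean
$\mu$, sample mean $\bar X$ and sample variance $\hat s^2$ (divisor $T$).
For every $z>1$,
\[
 \Pr\Bigl\{\bar X-\frac{z\hat s}{\sqrt T}>\mu
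 \ \text{ and }\ \hat s^2\ge\frac{z^2+2}{z^2-1}\,\bar X^2\Bigr\}\le\Phi(-z).
\]
\end{corollary}

Thus the rule that reports $\bar X-1.96\,\hat s/\sqrt T$ when the sample
coefficient of variation is at least $1.44$, and zero otherwise, is a
97.5\% lower confidence bound for every nonnegative law and every $T$.

\section{Why the conditions are needed}
\label{sec:sharp}

\begin{theorem}[Sharpness]
\label{thm:sharp}
Consider the binary example of Section~\ref{sec:setup}.
\begin{enumerate}
\item If $z>1$ and $0<\tau<p_*(z)$, then
$\Pr\{\DM\ge z,\ \hat p\le p_*(z)\}\to\Phi(-z)$ as $T\to\infty$.
\item If $z>0$ and $p'>\max\{0,p_*(z)\}$, there are $T$ and $\tau$ for which
$\Pr(\DM\ge z,\ \hat p\le p')>\Phi(-z)$.
\end{enumerate}
\end{theorem}

So neither the level nor the threshold in Theorem~\ref{thm:valid} can be
improved uniformly in $T$, and for $z\le1$ no positive threshold works. The
threshold balances two effects of order $T^{-1/2}$. Skewness makes the test
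cautious about declaring $B$ better, while the discreteness of the count
can make it liberal. The first effect prevails up to $p_*(z)$.

\begin{proposition}[Adaptive forecasts]
\label{prop:adaptive}
For every $z>1$ and $\eta>0$ there are a level $\tau$, a sample size $T$,
i.i.d.\ outcomes and $\G_t$-measurable quantile forecasts
$q_{A,t}\ge q_{B,t}$ such that $d_t\ge-\tau$ and $\E[d_t\mid\G_t]=0$ for
all $t$, and, with $m=\tau$,
\[
 \Pr\bigl\{\DM\ge z,\ \hat p\le p_*(z)\bigr\}\ge1-\eta .
\]
\end{proposition}

In the construction, $A$ starts to copy $B$ once the statistic is large.
This amounts to optional stopping even though $T$ is fixed.

\section{Average predictive ability}
\label{sec:average}

Theorem~\ref{thm:valid} tests the hypothesis that $B$ is better in no
round. It inherits this from \eqref{eq:vt}, which concerns the largest of
the means and not their average \cite{blm}. Its side condition can also
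fail when a few $|c_t|$ are much larger than the others. A known bound on
the exceedance probabilities removes both restrictions. As in
\cite{coelho}, we measure variability by the $D_t$ alone.

\begin{theorem}[Unequal means and centres]
\label{thm:average}
Let $d_t=c_t+D_t$, where the $c_t$ are constants and the $D_t$ are
independent and nonnegative with $\Pr(D_t>0)\le\pi$ for some $\pi\in(0,1)$.
Put $S=\sum_tD_t$, $Q=\sum_tD_t^2$ and $\kappa=-\log(1-\pi)/\pi$. For every
$T$ and every $z\ge1$, with probability at least $1-\Phi(-z)$,
\begin{equation}
 \frac1T\sum_{t=1}^T\E d_t\;\ge\;
 \frac1T\sum_{t=1}^Tc_t+\frac{S-z\sqrt Q}{\kappa T}.
 \label{eq:average}
\end{equation}
\end{theorem}

The factor $\kappa=1+\pi/2+O(\pi^2)$ is $1.026$ at $\pi=0.05$. It does not
tend to one with $T$, so the bound is meant for moderate numbers of
exceedances. For nested intervals or ordered quantiles, the lower end of
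the 95\% confidence sequence of \cite{coelho} is at most
$\bar d-\sqrt{2Q\log40}/T$ for every grid of stakes, as one sees by
maximizing each component over its stake. With $\pi=0.05$ and $z=1.96$, the
right-hand side of \eqref{eq:average} is larger than this whenever
$0<S^2\le1000\,Q$, and so whenever between one and a thousand of the $D_t$
are positive. The gain is paid for by independence, a fixed $T$ and
knowledge of $\pi$.

\section{Expected shortfall}
\label{sec:es}

If the two ES forecasts differ, the FZ0 difference is unbounded above and
has the tail of the losses. The certification in \cite[Section~6]{coelho}
handles this by flooring the returns. Theorem~\ref{thm:valid} needs only
the lower bound, so no floor is required.

\begin{corollary}[Forecasts with a common volatility]
\label{cor:es}
Let $y_t=\sigma_t\varepsilon_t$, with independent $\varepsilon_t$ and any
$\G_t$-measurable $\sigma_t>0$. Let the (VaR, ES) forecasts at level $\tau$
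be $\sigma_t(v_A,e_A)$ and $\sigma_t(v_B,e_B)$, where $e_A\le v_A<0$,
$e_B\le v_B<v_A$ and $e_B\le e_A$, and let $d_t$ be the FZ0 difference. If
$\E d_t\le0$ for all $t$, then for every $T$ and $z>1$,
\[
 \Pr\bigl(\DM\ge z\ \text{ and }\
 \#\{t:y_t<\sigma_tv_A\}\le p_*(z)T\bigr)\le\Phi(-z).
\]
\end{corollary}

Indeed, by \cite[Lemma~2]{coelho},
\[
 d_t=-m+\frac{(v_A-\varepsilon_t)_+}{\tau|e_A|}
       -\frac{(v_B-\varepsilon_t)_+}{\tau|e_B|},\qquad
 m=\frac{v_B}{e_B}-\frac{v_A}{e_A}+\log\frac{e_B}{e_A}>0 .
\]
Hence Condition~\ref{cond:main} holds and $N$ is at most the number of
exceedances. In a 250-day window with $z=1.96$, the side condition allows
81 exceedances, where a calibrated 97.5\% VaR produces about six. The
innovations may have infinite variance, in which case the statistic need
not be asymptotically normal \cite{fmp}. In this model, then, the ordinary
test can certify that the more conservative ES forecast is better, while
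\cite[Proposition~5]{coelho} shows that, when $e_B<e_A$, no test can
certify the reverse without a tail assumption.

\section{Discussion}
\label{sec:discussion}

For ordered tail forecasts with independent score differences, the two
verdicts of the Diebold--Mariano test deserve different treatment. A
verdict for the less conservative forecaster needs many exceedances, as
\cite{coelho} shows. A verdict for the more conservative one is covered by
Theorem~\ref{thm:valid} however few there are, provided the variance
estimate is at least the sample variance and $\hat p$ is below the
threshold of Table~\ref{tab:threshold}. By \eqref{eq:chain}, Gaffke's test
rejects whenever such a verdict is reached, so it is the better choice when
power is the only concern. What the theorem adds is that the familiar
calculation already carries a guarantee.

Three restrictions remain. Forecasts that cross give score differences with
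large negative values, and the side condition will then usually fail.
Overlapping multi-step forecasts and re-estimated models generally violate
independence, and Proposition~\ref{prop:adaptive} shows that some
restriction on dependence is unavoidable. Finally, we do not know whether
the factor $\kappa$ in Theorem~\ref{thm:average} is needed, that is,
whether $\Pr(S-\E S>z\sqrt Q)\le\Phi(-z)$ for all independent nonnegative
summands and all $z\ge1$.

\appendix

\section{Proofs}
\label{app:proofs}

We write $\Gamma_k$ for a gamma variable with shape $k$ and unit scale, $E$
for a unit exponential variable and $Z$ for a standard normal one.
Different terms of a sum are always independent. For $p\in(0,1/2)$ and
$q=1-p$, the inequality $p\le p_*(z)$ is equivalent to
\begin{equation}
 (z^2-1)(q-p)\ge3p .
 \label{eq:equiv}
\end{equation}

\subsection{An inflection-point lemma}

\begin{lemma}
\label{lem:inflection}
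Let $W=c+\eta Z+\sum_ia_i\Gamma_{k_i}$ be a finite sum with $\eta>0$,
$k_i>0$ and real $c$ and $a_i$. Let $b>0$ satisfy $b\ge a_i$ for all $i$,
and suppose $\E W\ge\max\{b,\sd(W)\}$. Then the density $f$ of $W+bE$
satisfies $f''(0)\ge0$.
\end{lemma}

\begin{proof}
Let $U=W+bE$, and from now on include the term $bE$, with shape one, among
the terms indexed by $i$. Put $\mu=\E U=\E W+b$ and
$\sigma^2=\Var U=\Var W+b^2$. Because of the normal term, $f$ is smooth and
all its derivatives vanish at infinity. Let $w_0$ maximize $f'$. Then
$f'(w_0)>0$, $f''(w_0)=0$ and $f'''(w_0)\le0$. We show that $f''\ge0$ on
$(-\infty,w_0]$ and that $w_0\ge0$.

\paragraph{Step 1: convexity to the left of $w_0$.}
By \cite[Corollary~1.2]{kwasnicki}, if an infinitely divisible law has a
smooth density and a L\'evy density $\ell$ such that $x\ell(x)$ and
$x\ell(-x)$ are completely monotone on $(0,\infty)$, then the $n$th
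derivative of its density changes sign exactly $n$ times. For $U$ these two
functions are sums of terms $k_ie^{-x/|a_i|}$, so the result applies. In
particular $f'$ changes sign once, from positive to negative, and $f'\ge0$
on $(-\infty,w_0]$.

Suppose $f''(w_1)<0$ for some $w_1<w_0$. Then $f'(w_1)>0$, so $f''$ is
positive somewhere to the left of $w_1$. It is also positive somewhere in
$(w_1,w_0)$, because $w_0$ maximizes $f'$, and negative somewhere to the
right of $w_0$. This gives three sign changes, a contradiction.

\paragraph{Step 2: three identities.}
Let $f_i$ be the density of $U+a_iE$, and let $\chi$ be the characteristic
function of $U$. The transform of $f_i$ is $\chi/(1-\mathrm i\theta a_i)$,
and
\[
 -\mathrm i\chi'(\theta)-\mu\chi(\theta)
 =\mathrm i\theta\chi(\theta)
 \Bigl\{\eta^2+\sum_i\frac{k_ia_i^2}{1-\mathrm i\theta a_i}\Bigr\}.
\]
Inverting gives $a_if_i'=f-f_i$ and the first identity below. The other two
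follow by differentiating and using $a_if_i''=f'-f_i'$:
\begin{align*}
 (\mu-w)f&=\eta^2f'+\sum_ik_ia_i^2f_i',\\
 (\mu-w)f'-f&=\eta^2f''+\sum_ik_ia_i(f'-f_i'),\\
 (\mu-w)f''-2f'&=\eta^2f'''+f''\sum_ik_ia_i-\sum_ik_i(f'-f_i').
\end{align*}

\paragraph{Step 3: the position of $w_0$.}
Put $y=\mu-w_0$, $\rho=f(w_0)/f'(w_0)$ and
$r_i=k_i\{1-f_i'(w_0)/f'(w_0)\}$. Since
$f_i'(w_0)=\E f'(w_0-a_iE)\le f'(w_0)$, each $r_i$ is nonnegative. At $w_0$
the identities give
\[
 y\rho=\sigma^2-\sum_ir_ia_i^2,\qquad
 y-\rho=\sum_ir_ia_i,\qquad
 \sum_ir_i\le2 .
\]
Eliminating $\rho$, we get $y^2=\sigma^2+\sum_ir_ia_i(y-a_i)$. If $y\ge2b$,
then $a_i(y-a_i)\le b(y-b)$ for all $i$, and $b(y-b)>0$. Hence
$y^2\le\sigma^2+2b(y-b)$, which is $(y-b)^2\le\Var W$. If $y<2b$, then
$y-b<b$. In either case $y-b\le\E W$, so $w_0=\E W-(y-b)\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:beta}}

Write $z=\DM$, $p=\hat p\in(0,1/2)$ and $q=1-p$. Multiplying $m$ and all
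$x_t$ by a constant changes none of $K$, $z$ and $p$, so we may assume
$\sum_tx_t=\sum_tx_t^2=N$. The $x_t$ then have mean $p$ and variance $pq$,
and
\begin{equation}
 m=p-z\sqrt{pq/T}.
 \label{eq:m}
\end{equation}

\paragraph{Step 1: a moment inequality.}
Let $s_1=\sum_td_t$ and $s_2=\sum_td_t^2$. We claim that
\begin{equation}
 s_1-m+2c\ge(s_2+m^2+2c^2)^{1/2}\qquad\text{for all }c\ge-m .
 \label{eq:moment}
\end{equation}
Write $m=p(1-w)$ with $w\in(0,1)$. By \eqref{eq:m}, $T=z^2q/(pw^2)$, so
$s_1=z^2q/w$ and $s_2=z^2q^2/w^2+z^2pq$. It follows that
$s_1/m=z^2q/\{pw(1-w)\}\ge4$ and
\[
 (s_1-3m)^2-s_2-3m^2\ge s_1^2-6ms_1-s_2
 =\frac{z^2q}{w^2}\bigl\{(z^2-1)q-p(6w-5w^2)\bigr\}.
\]
The last expression is positive, because $6w-5w^2\le9/5$ and
$(z^2-1)q\ge3p$ by \eqref{eq:equiv}. This proves \eqref{eq:moment} at
$c=-m$. For larger $c$ its left side stays positive, and
$(s_1-m+2c)^2-2c^2$ has derivative $4(s_1-m+c)>0$. The claim follows.

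\paragraph{Step 2: a path that merges exceedances.}
Fix $\eta>0$. For a measure $\nu=\sum_jk_j\delta_{v_j}$ with finitely many
atoms in $[0,\infty)$, let
\[
 W_\nu=\eta(1+Z)+\sum_j(v_j-m)\Gamma_{k_j},\qquad F(\nu)=\Pr(W_\nu\le0).
\]
Call $\nu$ \emph{admissible} if its moments of orders $0$, $1$ and $2$ are
$T+1$, $N$ and $N$, and its largest atom has mass at least one. The measure
$\nu^{\rm obs}=\delta_0+\sum_t\delta_{x_t}$ is admissible. The only
admissible measure with a single positive atom is
$\nu^*=(T+1-N)\delta_0+N\delta_1$.

Let $\nu$ be admissible with at least two positive atoms. Let $a<b_0$ be
the two largest, with masses $k$ and $k_0\ge1$. For $u\in[0,k]$ put
\[
 b_u=\frac{k_0b_0^2+ua^2}{k_0b_0+ua},\qquad k_u=\frac{k_0b_0+ua}{b_u},
\]
\[
 \nu_u=\nu-u\delta_a-k_0\delta_{b_0}+k_u\delta_{b_u}+(k_0+u-k_u)\delta_0 .
\]
Then $a<b_u\le b_0$, and $k_0\le k_u\le k_0+u$, the last inequality by
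Cauchy--Schwarz. The three moments are unchanged. So every $\nu_u$ is
admissible, and the measure at $u=k$ has one positive atom fewer than
$\nu$. Steps~3 and~4 show that $F(\nu_u)$ is nondecreasing in $u$.

\paragraph{Step 3: the derivative along the path.}
Fix $u$, write $b=b_u$, and let
\[
 \chi(\theta)=\exp\Bigl[\mathrm i\eta\theta-\frac{\eta^2\theta^2}2
 -\int\log\{1-\mathrm i\theta(x-m)\}\,\nu_u(dx)\Bigr]
\]
be the characteristic function of $W_{\nu_u}$. For a fixed differentiable
function $g$, the derivative of $\int g\,d\nu_u$ in $u$ is
\[
 Lg=(1-\dot k_u)g(0)-g(a)+\dot k_ug(b)+k_u\dot b_ug'(b),
\]
and $L$ annihilates polynomials of degree at most two. Differentiating the
inversion formula
$F(\nu_u)=\frac12-\frac1\pi\int_0^\infty\im\chi(\theta)\,d\theta/\theta$
gives $\frac d{du}F(\nu_u)=Lg$ for
\[
 g(x)=\frac1\pi\int_0^\infty
 \im\bigl[\chi(\theta)\log\{1-\mathrm i\theta(x-m)\}\bigr]\frac{d\theta}\theta .
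\]
Here and below, differentiation under the integral is justified by
$|\chi(\theta)|\le e^{-\eta^2\theta^2/2}$ and
$|\log(1-\mathrm iy)|\le|y|$.

Let $R_v=1/\{1-\mathrm i\theta(v-m)\}$. Then
$g'(v)=-\frac1\pi\int_0^\infty\re(\chi R_v)\,d\theta$ and
$R_b-R_v=\mathrm i\theta(b-v)R_bR_v$. Hence $g'(b)-g'(v)=(b-v)\psi(v)$,
where
\[
 \psi(v)=-\frac1\pi\int_0^\infty\re(\mathrm i\theta\chi R_bR_v)\,d\theta,
 \qquad
 \psi'(v)=\frac1\pi\int_0^\infty\theta^2\re(\chi R_bR_v^2)\,d\theta .
\]
By Fourier inversion $\psi'(v)=-f''(0)$, where $f$ is the density of
$W+(b-m)E$ and $W=W_{\nu_u}+(v-m)\Gamma_2$.

\paragraph{Step 4: the sign of the derivative.}
Let $v\in[0,b]$ and $c=v-m$. Since $\nu_u$ and $\nu^{\rm obs}$ share their
first three moments,
\[
 \E W=\eta+s_1-m+2c,\qquad\Var W=\eta^2+s_2+m^2+2c^2,
\]
so $\E W\ge\sd(W)$ by \eqref{eq:moment}. The largest gamma coefficient in
$W$ is $b-m$. It is positive because $\int(x-m)\,d\nu_u=s_1-m>0$, and it is
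at most $\sd(W)$ because $k_u\ge1$. Lemma~\ref{lem:inflection} gives
$f''(0)\ge0$. Thus $\psi$ is nonincreasing on $[0,b]$.

Integrating $g'(v)=g'(b)-(b-v)\psi(v)$ gives
\[
 g(x)=g(b)-(b-x)g'(b)+(b-x)^2\Psi(x),\qquad
 \Psi(x)=\int_0^1r\,\psi\{b-r(b-x)\}\,dr,
\]
and $\Psi$ is nonincreasing on $[0,b]$ as well. Applying $L$ to $(b-x)^2$
shows that $(1-\dot k_u)b^2=(b-a)^2$. Therefore
\[
 Lg=(1-\dot k_u)b^2\Psi(0)-(b-a)^2\Psi(a)
 =(b-a)^2\{\Psi(0)-\Psi(a)\}\ge0 .
\]

\paragraph{Step 5: conclusion.}
Finitely many merges lead from $\nu^{\rm obs}$ to $\nu^*$, so
$F(\nu^{\rm obs})\le F(\nu^*)$. Let $\eta\to0$. The limiting variables have
continuous laws, and we obtain
\[
 K\le\Pr\{(1-m)\Gamma_N\le m\Gamma_{T+1-N}\}
 =\Pr\{\mathrm{Beta}(N,T+1-N)\le m\}.
\]
By \eqref{eq:m} the right-hand side is $\beta(T,p,z)$.

\subsection{Proof of Proposition~\ref{prop:normal}}

Let $q=1-p$, $\epsilon=(Tpq)^{-1/2}$ and $x_0=\epsilon z$, so that
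$p-z\sqrt{pq/T}=p(1-qx_0)$. If $x_0\ge1/q$, then $\beta(T,p,z)=0$. Assume
therefore that $x_0<1/q$. For $0\le x<1/q$ let
\[
 V(x)=(1-qx)(1+px)=1-(q-p)x-pqx^2\in(0,1],
\]
\[
 \lambda(x)=\int_0^x\frac{s\,ds}{V(s)}
 =-\frac{\log(1-qx)}q-\frac{\log(1+px)}p .
\]

\paragraph{Step 1: a normal integral.}
Write $\Gamma(y+1)=\sqrt{2\pi y}\,(y/e)^ye^{\delta(y)}$. The Stirling
remainder $\delta$ is positive and decreasing on $(0,\infty)$, and
$\delta(y)\le1/(12y)$. Substituting $p(1-qx)$ for the variable of the beta
integral gives
\[
 \beta(T,p,z)=C\,J(\epsilon),\qquad
 J(\epsilon)=\frac1{\epsilon\sqrt{2\pi}}
 \int_{x_0}^{1/q}\frac{e^{-\lambda(x)/\epsilon^2}}{1-qx}\,dx,
\]
where $C=\exp\{\delta(T)-\delta(Tp)-\delta(Tq)\}$ lies in
$[e^{-\epsilon^2/12},1]$. The map $\rho(x)=\sqrt{2\lambda(x)}$ takes
$(0,1/q)$ onto $(0,\infty)$, with $dx/d\rho=\rho V/x$. Regard
$\omega=\rho(1+px)/x$ as a function of $\rho$. Then $\omega(0+)=1$ and
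\begin{equation}
 J(\epsilon)=\int_{r_0}^\infty\varphi(r)\,\omega(\epsilon r)\,dr,\qquad
 r_0=\frac{\rho(\epsilon z)}\epsilon .
 \label{eq:J}
\end{equation}

\paragraph{Step 2: the derivative of $\omega$.}
We have $d\omega/d\rho=p+h(x)$, where $h(x)=\{x^2-2\lambda(x)V(x)\}/x^3$.
From $2\lambda(x)=x^2\int_0^12s\,ds/V(sx)$ we get
\begin{equation}
 h(x)=\int_0^12s(1-s)\,\frac{q-p+pq(1+s)x}{V(sx)}\,ds
 \;\ge\;h(0+)=\frac{q-p}3 .
 \label{eq:h}
\end{equation}
Since also $h(x)\le1/x$, the function $h$ is bounded. Furthermore,
\[
 (1-qx)\{p+h(x)\}=\int_0^12s(1-s)
 \Bigl[3p(1-qx)+\{q-p+pq(1+s)x\}\frac{1-qx}{V(sx)}\Bigr]ds .
\]
The ratio $(1-qx)/V(sx)$ is the product of $(1-qx)/(1-qsx)$ and
$1/(1+psx)$, so it is nonincreasing in $x$ and at most one. The derivative
of the bracket in $x$ is thus at most $-3pq+pq(1+s)<0$. Hence
\begin{equation}
 (1-qx)\{p+h(x)\}\ \text{ is decreasing on }(0,1/q).
 \label{eq:mono}
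\end{equation}

\paragraph{Step 3: the derivative of $J$.}
As $d\omega/d\rho$ is bounded, \eqref{eq:J} gives $J(0+)=\Phi(-z)$ and may
be differentiated under the integral. We have
\[
 \frac{dr_0}{d\epsilon}
 =\frac1{\epsilon^2}\Bigl\{\frac{x_0^2}{\rho(x_0)V(x_0)}-\rho(x_0)\Bigr\}
 =\frac{z^2x_0h(x_0)}{\rho(x_0)V(x_0)} .
\]
Let $X$ take values in $(x_0,1/q)$, with
$\Pr(X>x)=\exp[-\{\lambda(x)-\lambda(x_0)\}/\epsilon^2]$. Equivalently,
$\rho(X)/\epsilon$ has density $r\varphi(r)/\varphi(r_0)$ on
$(r_0,\infty)$. Then
\begin{equation}
 J'(\epsilon)=\varphi(r_0)\Bigl[\E\{p+h(X)\}-\frac{z^2h(x_0)}{1-qx_0}\Bigr].
 \label{eq:Jprime}
\end{equation}
As $\epsilon\to0$, $r_0\to z$ and $X\to0$ in probability, so
\[
 J'(\epsilon)\to\varphi(z)\{p-(z^2-1)(q-p)/3\}
 =\varphi(z)\{1+p-(1-2p)z^2\}/3 .
\]
Together with $C=1+O(\epsilon^2)$, this proves item~2.

\paragraph{Step 4: monotonicity of $J$.}
Assume \eqref{eq:equiv}. It implies $z^2\ge1+p/q=1/q$. Let
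$Y=(1-qx_0)/(1-qX)\ge1$. Since $s/(1+ps)$ is increasing and
$q(1+px_0)\le1$,
\[
 \lambda(X)-\lambda(x_0)\ge\frac{x_0}{1+px_0}\int_{x_0}^X\frac{ds}{1-qs}
 =\frac{x_0\log Y}{q(1+px_0)}\ge x_0\log Y .
\]
The left-hand side is $\epsilon^2E$ for a unit exponential $E$, and
$\epsilon^2/x_0=x_0/z^2\le qx_0$. So $Y\le e^{qx_0E}$ and
$\E Y\le1/(1-qx_0)$. By \eqref{eq:mono}, $p+h(X)\le\{p+h(x_0)\}Y$.
Inserting these bounds in \eqref{eq:Jprime},
\[
 J'(\epsilon)\le\frac{\varphi(r_0)}{1-qx_0}\bigl\{p-(z^2-1)h(x_0)\bigr\}\le0,
\]
by \eqref{eq:h} and \eqref{eq:equiv}. This holds for all
$\epsilon\in(0,1/(qz))$. Hence $\beta(T,p,z)\le J(\epsilon)\le
J(0+)=\Phi(-z)$, which is item~1.

\subsection{Proof of Theorem~\ref{thm:sharp}}

Item~1 follows from the central limit theorem and from $\hat p\to\tau$.

For item~2 we may assume $p'<1/2$. Choose a rational $p$ with
$\max\{0,p_*(z)\}<p<p'$. Let $T\to\infty$ through values for which $Tp$ is
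an integer, and set $\tau=p-z\sqrt{p(1-p)/T}$, which is eventually
positive. For $0<\hat p<1$ the statistic is
$\sqrt T(\hat p-\tau)/\sqrt{\hat p(1-\hat p)}$. This increases in $\hat p$,
since its derivative has the sign of $\hat p(1-\tau)+\tau(1-\hat p)$, and
it equals $z$ at $\hat p=p$. The identity between binomial and beta tails
and Hoeffding's inequality give
\[
 \Pr(\DM\ge z,\ \hat p\le p')=\Pr(N\ge Tp)-\Pr(N>Tp')
 \ge\beta(T,p,z)-e^{-2T(p'-p)^2}.
\]
As $p>p_*(z)$, the term of order $T^{-1/2}$ in
Proposition~\ref{prop:normal} is positive. The right-hand side therefore
exceeds $\Phi(-z)$ for large $T$.

\subsection{Proof of Proposition~\ref{prop:adaptive}}

Take the binary example with $\tau=1/n$ and $T=Mn$, for integers $M$ and
$n>2$. Let $C_j=\xi_1+\cdots+\xi_{jn}$. At the first $j\le M$ with
$C_j-j>z\sqrt{C_j}$, if there is one, $A$ switches to $q_{A,t}=q_B$ for all
$t>jn$. Thus $d_t=\xi_t-\tau$ up to the switch and $d_t=0$ afterwards, so
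$d_t\ge-\tau$ and $\E[d_t\mid\G_t]=0$.

Suppose the switch occurs at $j$. Then $\sum_td_t=C_j-j>0$ and
$T\hat s^2\le\sum_td_t^2=C_j-2\tau C_j+\tau j\le C_j$, so $\DM>z$. Also
$\sum_tx_t=C_j-j+M$ and $\sum_tx_t^2\ge1$, so
$\hat p\le(C_M+M)^2/(Mn)$. For fixed $M$ this bound tends to zero in
probability as $n\to\infty$, and $(C_1,\ldots,C_M)$ converges in law to a
unit Poisson process at the times $1,\ldots,M$. By the law of the iterated
logarithm, the probability that this process meets the switching criterion
at some $j\le M$ tends to one with $M$. Choose $M$, and then $n$, large
enough.

\subsection{Proof of Theorem~\ref{thm:average}}

Let $M=\kappa\,\E S$. We must show that $\Pr(S-M>z\sqrt Q)\le\Phi(-z)$.
This is trivial if $M$ is zero or infinite, so assume $0<M<\infty$.

For each $t$, independently, let $\Pi_t$ be a Poisson process on
$(0,\infty)$ whose finite intensity measure is given by
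$\Lambda_t(x,\infty)=-\log\Pr(D_t\le x)$ for $x\ge0$. The largest point of
$\Pi_t$, taken as zero if there is none, has the law of $D_t$, so we may
identify the two. Since $-\log(1-u)/u$ is increasing,
$\Lambda_t(x,\infty)\le\kappa\Pr(D_t>x)$. Integrating over $x$ shows that
the sum of all points of all the $\Pi_t$ has expectation at most $M$.

Let $n>T$. Assign each point independently and uniformly to one of $n$
bins, and let $x_1,\ldots,x_n$ be the sums of the points in the bins. These
are independent and nonnegative with means at most $M/n$. So \eqref{eq:vt}
applies to their $p$-value $K(x)$, computed with sample size $n$ and
$m=M/n$. With probability tending to one as $n\to\infty$, no two points
share a bin. In that case a permutation of $x$ dominates
$x^0=(D_1,\ldots,D_T,0,\ldots,0)$ coordinatewise, and $K(x)\le K(x^0)$.

Fix $z'>z$, so that $p_*(z')>0$, and let $n\ge T/p_*(z')$. On the event
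$S-M\ge z'\sqrt Q$, the sample $x^0$ has effective share at most
$T/n\le p_*(z')$ and finite statistic $(S-M)/\sqrt{Q-S^2/n}\ge z'$.
Propositions~\ref{prop:beta} and~\ref{prop:normal} give
$K(x^0)\le\Phi(-z')$. Hence
\[
 \Pr(S-M\ge z'\sqrt Q)\le\Phi(-z')+\Pr(\text{two points share a bin}).
\]
Let $n\to\infty$, and then $z'\downarrow z$.

\begin{thebibliography}{99}
\small

\bibitem{bauer} L.~Bauer. Evaluating financial tail risk forecasts: testing
equal predictive ability. arXiv:2505.23333, 2025.

\bibitem{bt} B.~Bercu and A.~Touati. Exponential inequalities for
self-normalized martingales with applications. \emph{Ann. Appl. Probab.},
18:1848--1869, 2008.

\bibitem{blm} G.~Bissias and E.~Learned-Miller. On the order-conditional
optimality of Gaffke's bound. arXiv:2607.22971, 2026.

\bibitem{coelho} R.~Coelho. Comparing tail forecasts: the number of
exceedances is the sample size. arXiv:2610.40366, 2026.

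\bibitem{dm} F.~X. Diebold and R.~S. Mariano. Comparing predictive
accuracy. \emph{J. Bus. Econom. Statist.}, 13:253--263, 1995.

\bibitem{efron} B.~Efron. Student's $t$-test under symmetry conditions.
\emph{J. Amer. Statist. Assoc.}, 64:1278--1302, 1969.

\bibitem{ff} M.~P. Fay and E.~J. Feuer. Confidence intervals for directly
standardized rates: a method based on the gamma distribution.
\emph{Stat. Med.}, 16:791--801, 1997.

\bibitem{fmp} J.~F. Frederiksen, M.~Matsui, and R.~S. Pedersen. Heavy tails
and predictive ability testing. arXiv:2605.16866, 2026.

\bibitem{gaffke} N.~Gaffke. Three test statistics for a nonparametric
one-sided hypothesis on the mean of a nonnegative variable.
\emph{Math. Methods Statist.}, 14:451--467, 2005.

\bibitem{hall} P.~Hall. Edgeworth expansion for Student's $t$ statistic
under minimal moment conditions. \emph{Ann. Probab.}, 15:920--931, 1987.

\bibitem{hallman} E.~Hallman. Extremal bounds for Gaussian trace
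estimation. arXiv:2411.15454, 2024.

\bibitem{jsw} B.-Y. Jing, Q.-M. Shao, and Q.~Wang. Self-normalized
Cram\'er-type large deviations for independent random variables.
\emph{Ann. Probab.}, 31:2167--2215, 2003.

\bibitem{kish} L.~Kish. \emph{Survey Sampling}. Wiley, 1965.

\bibitem{kg} E.~L. Korn and B.~I. Graubard. Confidence intervals for
proportions with small expected number of positive counts estimated from
survey data. \emph{Survey Methodology}, 24:193--201, 1998.

\bibitem{kwasnicki} M.~Kwa\'snicki. A new class of bell-shaped functions.
\emph{Trans. Amer. Math. Soc.}, 373:2255--2280, 2020. arXiv:1710.11023.

\bibitem{lmt} E.~Learned-Miller and P.~S. Thomas. A new confidence interval
for the mean of a bounded random variable. Preprint, 2019.

\bibitem{ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith.
A triply efficient finite-sample confidence interval for bounded means.
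arXiv:2607.18661, 2026.

\bibitem{pzc} A.~J. Patton, J.~F. Ziegel, and R.~Chen. Dynamic
semiparametric models for expected shortfall (and value-at-risk).
\emph{J. Econometrics}, 211:388--413, 2019.

\bibitem{pinelis} I.~Pinelis. Extremal probabilistic problems and
Hotelling's $T^2$ test under a symmetry condition. \emph{Ann. Statist.},
22:357--368, 1994.

\bibitem{rmt} A.~Ramdas and D.~Martinez-Taboada. Gaussian-efficient
nonasymptotic confidence sets for unbounded means. arXiv:2610.42058, 2026.

\bibitem{rks} F.~Roosta-Khorasani and G.~J. Sz\'ekely. Schur properties of
convolutions of gamma random variables. \emph{Metrika}, 78:997--1014, 2015.

\bibitem{sb} G.~J. Sz\'ekely and N.~K. Bakirov. Extremal probabilities for
Gaussian quadratic forms. \emph{Probab. Theory Related Fields},
126:184--202, 2003.

\bibitem{thulin} M.~Thulin. The cost of using exact confidence intervals
for a binomial proportion. \emph{Electron. J. Stat.}, 8:817--840, 2014.

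\bibitem{vt} N.~Vlassis and P.~S. Thomas. An exact distribution-free test
for means of nonnegative random variables. Preprint, 2026.

\end{thebibliography}

\end{document}
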